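# Observability-Matched Filters Can Diverge in Planar Cooperative Localization: Analysis and Optimal Design under Slow Heading Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformed, affine and invariant extended Kalman filters (EKFs) are called consistent because their linearizations have the correct unobservable subspace. We prove that this property guarantees neither consistency nor stability, and we identify a correction that is consistent and optimal.

The setting is planar cooperative localization with relative position measurements, isotropic position noise, one observing robot per step and a stabilizing linear controller. The gyroscope noise $\varepsilon$ tends to zero, the initial heading variance is of order $\varepsilon$, and the horizon is $t/\varepsilon$ steps. We treat transformations that keep the heading error and act on the position error by a heading-dependent matrix and a state-dependent shear. Under stability and averaging assumptions, we derive the limits of the true and reported covariances.

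With one beacon present, no fixed transformation in this class is consistent in all scenarios. Every observability-matched one has a slow-motion scenario in which the limiting covariance of the observable relative headings grows exponentially in $t$, while the reported covariance stays bounded. For the right-invariant EKF this already happens with two robots under proportional station keeping, below an explicit speed. In contrast, a transformation re-anchored at whichever robot took the measurement is consistent and attains the Bayes bound in the same limit.

## I. Introduction

A filter is consistent when the covariance it reports is the covariance of its error. In cooperative localization (CL) and in simultaneous localization and mapping, the classical EKF fails this test [2]. Huang, Mourikis, Roumeliotis and Trawny traced the failure to a linearization in which the global rotation appears observable [3], [4]. Since then, restoring the unobservable subspace has been the main design rule.

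Hao, Tian and He [1] turn this rule into a general procedure. They multiply the error by a matrix $T(x)$ that makes the unobservable subspace constant. The resulting transformed EKF (T-EKF) is an ordinary EKF followed by the correction factor $T(\hat x^+)^{-1}T(\hat x^-)$. Their experiments show that two transformations with the same unobservable subspace perform differently, and they leave the best choice open. It has also remained unproved that a matched filter reports the right covariance.

We settle both questions for the CL model of [1], under feedback and in the limit of slow heading drift. The key observation is a conflict between two requirements. Matching forces position corrections to be coupled to some robot's heading. Statistically, however, a correction depends on the heading of the robot that took the measurement, and a function of the state cannot know which robot that was. A wrong coupling becomes unstable when feedback correlates the robots' motion with the corrections.

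Within the model and transformation class of Section III-A, the contributions are:

- We derive the limit law of the T-EKF, with necessary and sufficient conditions for consistency and for Bayes optimality (Theorems 1 and 2).
- We prove that, with a beacon, no fixed transformation is always consistent, and every matched one can be exponentially unstable (Theorem 3).
- We prove that anchoring the transformation at the current observer is consistent and Bayes optimal. The same correction works for sigma-point filters (Theorem 4 and Corollary 1).
- We compute the exact divergence threshold of both CL transformations of [1], and of the right-invariant EKF, in a two-robot task (Theorem 5).

Section II reviews earlier work. Section III contains the analysis, Section IV the design and Section V the application. Sections VI and VII discuss the results. Proofs are in the Appendix.

## II. Related Work

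### A. Observability-Based Analysis

The analyses in [3], [4] compare ranks of observability matrices. For invariant filters, [5] and [6] also show that the reported information along unobservable directions cannot increase. These results concern the filter's own matrices and do not determine the distribution of its error. The stability theorem of [7] concerns a noise-free observer. It does not conflict with the noise-driven instability found here.

### B. Transformation-Based Estimators

Song, Zhao and Huang [8] and Hao, Tian and He [1] relate matching to a constant unobservable subspace and give the covariance-correction form used below. Later work develops this approach for visual-inertial pipelines and equivariant filters [9], [10].

Closest to our design is the work of Han, Ouyang, Zhu and Wu [11]. For a single vehicle, they switch the covariance transformation according to whether a measurement is made in the world frame or the body frame, and report experimental gains. The idea of a sensor-dependent transformation belongs to that line of work. We prove that it is necessary in our setting and determine the optimal multi-robot rule.

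### C. The EKF as a Parameter Estimator

Ljung [12] showed that the EKF can diverge when estimating parameters of a linear system, because it omits the derivative of the Kalman gain. Restoring that term gives a prediction-error method. Our optimal correction turns out to equal Ljung's term, with the headings as parameters. The limit law uses the averaging method for adaptive algorithms [13], and the lower bound uses the van Trees argument [14]. Our main new result is that the corrections imposed by observability matching are themselves sources of instability, whichever fixed transformation in the class supplies them.

## III. Consistency Analysis under Slow Heading Drift

### A. Problem Statement

Let $R(\phi)$ be the planar rotation by $\phi$, let $J=R(\pi/2)$, let $\mathbf e_j$ be the unit vectors and let $\mathbf 1=\sum_j\mathbf e_j$. As in [1, Sec. V], $m\ge2$ robots move according to

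$$p_{j,k+1}=p_{j,k}+R(\theta_{j,k})(u_{j,k}+v_{j,k}),\qquad \theta_{k+1}=\theta_k+\varepsilon\eta_k .$$

At step $k$ one prescribed robot $i=i_k$, the *observer*, measures $R(\theta_{i,k})^\top(p_{l,k}-p_{i,k})$ for prescribed targets $l$. A target is another robot or, if present, a beacon $p_0=0$.

The noises are independent and white, with $v_{j,k}\sim\mathcal N(0,q_jI_2)$, $\eta_k\sim\mathcal N(0,Q)$ and measurement noise $w_k\sim\mathcal N(0,rI)$. Here $Q\succ0$ and $r>0$. By isotropy, known turns can be absorbed into the inputs and measurements.

The position state is $z=Ep$. With a beacon, $E=I$. Without one, $E$ forms the differences $p_j-p_1$. A robot parked at the origin with known position is omitted from $z$. In each case

$$z_{k+1}=z_k+B(\theta_k)(u_k+v_k),\qquad y_k=R(\theta_{i,k})^\top C_kz_k+w_k, \tag{1}$$

where $B(\theta)=E\,\mathrm{diag}(R(\theta_j))$. Matrices indexed by robots or targets, such as $E$ and $C_k$, act through their Kronecker product with $I_2$. They therefore commute with $R(\phi)$ and $J$, which act on every planar block.

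The priors $z_0\sim\mathcal N(\bar z_0,\Sigma_0)$ and $\theta_0\sim\mathcal N(0,\varepsilon\Pi_0)$ are independent, with $\Sigma_0$ of this Kronecker form and $\Pi_0\succ0$. Every filter starts from these priors and knows the noise covariances.

If the headings were known, the Kalman filter for $z$ would have

$$S_k=C_k\Sigma_kC_k^\top+rI,\quad K_k=\Sigma_kC_k^\top S_k^{-1},\quad A_k=I-K_kC_k,\quad \Sigma_{k+1}=A_k\Sigma_k+G, \tag{2}$$

where $G=E\,\mathrm{diag}(q_j)E^\top$. A *scenario* is a choice of these data and of a controller, independent of $\varepsilon$, such that:

- **(A1)** $C_k$, $\Sigma_k$ and $\Sigma_k^{-1}$ are bounded, and $(A_k)$ is uniformly exponentially stable.
- **(A2)** The input $u_k$ is computed from $y_0,\dots,y_k$ by a finite-dimensional affine controller with bounded coefficients. The closed loop with $\theta\equiv0$ is uniformly exponentially stable.

By standard Riccati theory [15], (A1) holds if $\Sigma_0\succ0$, all $q_j>0$, and the measurements in each window of some fixed length connect all robots and any beacon.

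**Definition 1.** A *pose transformation* has the form

$$T_k(z,\theta)=T_c\begin{bmatrix}U_k(\theta)&-U_k(\theta)L_k(z,\theta)\\0&I\end{bmatrix},$$

with $T_c$ constant and invertible, and with $U_k$, $L_k$ continuously differentiable. Uniformly in $k$ and $|\theta|\le1$, the matrices $U_k^{\pm1}$ and their derivatives are bounded, and $L_k$ and its derivatives grow at most polynomially in $z$. The transformation is *fixed* if it does not depend on $k$.

The usual error definitions are fixed pose transformations. Invariant filters are taken without an additional covariance reset.

| Filter | $U$ | $L$ |
|---|---|---|
| Classical EKF | $I$ | $0$ |
| T1 of [1] | $I$ | $Jp\,\mathbf e_1^\top$ |
| T2 of [1]; right-invariant EKF on $SE(2)^m$ | $I$ | $\mathrm{diag}(Jp_1,\dots,Jp_m)$ |
| Left-invariant EKF | $\mathrm{diag}(R(\theta_j)^\top)$ | $0$ |
| Robot-centric EKF | $R(\theta_1)^\top$ | $Jp\,\mathbf e_1^\top$ |

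We use the form T-EKF 2 of [1]. After the EKF update with increment $\delta x=(\delta z,\delta\theta)$, the covariance $P$ is replaced by $\Delta T\,P\,\Delta T^\top$, where

$$\Delta T=T_k(\hat x^+)^{-1}T_k(\hat x)=\begin{bmatrix}Y&L_k(\hat x^+)-YL_k(\hat x)\\0&I\end{bmatrix},\qquad Y=U_k(\hat\theta^+)^{-1}U_k(\hat\theta). \tag{3}$$

The new estimate may be any of the following:

- the approximate update $\hat x^+=\hat x+\delta x$;
- the solution of the exact update $\hat x^+=\hat x+\Delta T\,\delta x$ nearest to it;
- the group-exponential or robot-centric update.

Hats without a superscript denote predicted quantities.

### B. Consistency and Optimality Conditions

The limit law is expressed through a *nominal loop* that does not involve $\varepsilon$. Take independent $\nu_k\sim\mathcal N(0,S_k)$ and set

$$\bar y_k=C_k\bar z_k+\nu_k,\qquad \bar z_{k+1}=\bar z_k+K_k\nu_k+B(0)\bar u_k,$$

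where $\bar u$ is the controller's response to $\bar y$. Put $F_k=E\,\mathrm{diag}(J\bar u_{1,k},\dots,J\bar u_{m,k})$. Starting from $X_0=0$, define

$$\begin{aligned}\Psi_k&=C_kX_k-JC_k\bar z_k\mathbf e_{i_k}^\top,\\ X_{k+1}&=X_k-K_k\Psi_k+L_k(\bar z_k+K_k\nu_k,0)-L_k(\bar z_k,0)+F_k.\end{aligned}\tag{4}$$

Write $X^*_k,\Psi_k^*$ for the same processes when $L_k=Jz\,\mathbf e_{i_k}^\top$. We shall see that $\Psi_k$ is the sensitivity of the residual to heading error that the filter assumes, and $\Psi^*_k$ is the true sensitivity. Define

$$\langle\Psi,\Psi'\rangle=\lim_{n\to\infty}\frac1n\sum_{k<n}\mathbb E[\Psi_k^\top S_k^{-1}\Psi'_k],$$

$$\mathcal H=\langle\Psi,\Psi\rangle,\qquad\mathcal M=\langle\Psi,\Psi^*\rangle,\qquad\mathcal I=\langle\Psi^*,\Psi^*\rangle .$$

- **(A3)** These three limits exist.

Assumption (A3) holds when all coefficients, including $K_k$ and $S_k$, are periodic, because the recursions forget their initial conditions exponentially.

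**Theorem 1.** *Assume (A1)–(A3), fix $t>0$ and let $N=\lfloor t/\varepsilon\rfloor$. As $\varepsilon\to0$, the T-EKF with a pose transformation satisfies*

$$\varepsilon^{-1}\hat P_N^{\theta\theta}\to\Pi(t)\ \text{ in probability},\qquad \varepsilon^{-1/2}(\theta_N-\hat\theta_N)\Rightarrow\mathcal N(0,V(t)),$$

*where $\Pi(0)=V(0)=\Pi_0$ and*

$$\dot\Pi=Q-\Pi\mathcal H\Pi,\qquad \dot V=Q+\Pi\mathcal H\Pi-\Pi\mathcal MV-V\mathcal M^\top\Pi. \tag{5}$$

*The position estimate and its reported covariance differ by $o_P(1)$ from those of the Kalman filter that knows the headings.*

*Proof.* See Appendix A.

Thus only the headings distinguish the transformations in this limit. Let $V^*$ solve $\dot V^*=Q-V^*\mathcal IV^*$ with $V^*(0)=\Pi_0$.

**Definition 2.** The filter is *consistent* in a scenario if $V\equiv\Pi$. It is *optimal* if $V\equiv V^*$.

**Theorem 2.** *Under (A1)–(A3):*

*(a) For every $a\in\mathbb R^m$ and every family of estimators $\check\theta_N=\check\theta_N(y_0,\dots,y_{N-1})$,*

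$$\lim_{c\to\infty}\liminf_{\varepsilon\to0}\ \mathbb E\min\{\varepsilon^{-1}|a^\top(\theta_N-\check\theta_N)|^2,\ c\}\ \ge\ a^\top V^*(t)a .$$

*(b) The T-EKF is optimal if and only if $\langle\Psi-\Psi^*,\Psi-\Psi^*\rangle=0$.*

*(c) The T-EKF is consistent if and only if $2\mathcal H=\mathcal M+\mathcal M^\top$.*

*Proof.* See Appendix B.

### C. Impossibility for Fixed Transformations

Suppose a beacon is present, so that $z=p$. The global rotation $(Jp,\mathbf 1)$ remains unobservable. A fixed transformation is *matched*, in the sense of [1], [8], if it maps this direction to a constant line. This means that $U(\theta)(Jp-L\mathbf 1)$ is constant, and it implies that

$$L(p,0)\mathbf 1-Jp\ \text{ does not depend on } p. \tag{6}$$

T1, T2 and the robot-centric transformation are matched.

In a *star scenario*, one robot $i$ observes the beacon and all other robots at every step. All $q_j$ are equal and positive, $\Sigma_0$ is the stationary solution of (2), and the controller is periodic. Let $\Xi\theta=(\theta_l-\theta_i)_{l\ne i}$ be the relative headings.

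**Theorem 3.** *Consider $m\ge2$ robots and a beacon, any $Q,\Pi_0\succ0$, and any fixed pose transformation.*

*(a) Suppose (6) holds, as it does for every matched transformation. For every formation $p^0$ there is $\beta>0$ such that, for all sufficiently small $\sigma>0$, some star scenario with $q_j=\sigma^2$ and $r=\beta\sigma^2$ has the following properties:*

1. *The noise-free trajectory stays within $O(\sigma)$ of $p^0$, and its only unobservable direction is the global rotation.*
2. *The reported covariance $\Xi\Pi(t)\Xi^\top$ and the Bayes bound $\Xi V^*(t)\Xi^\top$ are bounded in $t$.*
3. *The true covariance satisfies $\operatorname{tr}(\Xi V(t)\Xi^\top)\ge ce^{\mu t}$ for some $c,\mu>0$.*

*(b) If (6) fails, the filter is inconsistent in every star scenario.*

*Hence no fixed pose transformation is consistent in all scenarios.*

*Proof.* See Appendix C.

**Remark 1.** By (6), the columns of $L$ sum to $Jp$ plus a constant, so some column $j$ depends on $p$. When robot $j$ is not the observer, the correct column is constant. The proof builds a stabilizing controller under which robot $j$'s motion opposes the false sensitivity, so that $\mathcal M_{jj}<0$. The updates then increase the heading error.

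## IV. Observer-Anchored Estimation Approach

### A. Design of the Transformation

Theorem 2(b) suggests the choice

$$U_k=I,\qquad L_k=Jp\,\mathbf e_{i_k}^\top. \tag{7}$$

This is T1 of [1], with its anchor moved at each step to the current observer.

**Algorithm 1 (observer-anchored T-EKF).** When robot $i$ takes a measurement:

1. Perform the ordinary EKF update, and let $\Delta p$ be the change in the stacked position estimates.
2. Set $g=(J\Delta p,0)$ and $h=(0,\mathbf e_i)$, and replace $P$ by $(I+gh^\top)P(I+gh^\top)^\top$.
3. Propagate as in the ordinary EKF.

Step 2 costs $O(m^2)$ operations. Its factor fixes translations and maps $(J\hat p,\mathbf 1)$ to $(J\hat p^+,\mathbf 1)$, so the unobservable directions are preserved exactly. Since $EJp=Jz$, the full-state filter projects exactly onto the filter for $(z,\theta)$. The analysis therefore applies with or without a beacon.

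**Theorem 4.** *The observer-anchored T-EKF is consistent and optimal in every scenario satisfying (A1)–(A3). Conversely, in a star scenario with observer $i$, a fixed pose transformation is optimal only if $L(p,0)-Jp\,\mathbf e_i^\top$ is constant.*

*Proof.* For (7) we have $\Psi=\Psi^*$, so Theorem 2(b) and (c) apply. The converse follows from Theorem 2(b) and Lemma 1 in Appendix C. ∎

### B. Sigma-Point Realization

Hao, Tian and He suggest that unscented filters may need nonlinear transformations. In the present limit the linear correction suffices.

Consider a fixed finite sigma-point rule that is symmetric about zero and has total weight one and unit covariance. Use any square root of the covariance of $(z,\theta)$, and treat the noises as additive.

**Corollary 1.** *Theorems 1–4 remain true when the EKF steps are replaced by these sigma-point steps, with the same correction (3).*

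*Proof.* See Appendix D.

## V. Application in Two-Robot Station Keeping

### A. Problem Statement

The controller in Theorem 3 is built for the given transformation. For the transformations of [1], ordinary proportional feedback is enough.

Robot 2 is parked at the origin, with known position and uncertain heading. It observes robot 1, so $z=p_1$ and $y_k=R(\theta_{2,k})^\top z_k+w_k$. Robot 1 has $q_1=q>0$. It follows points $d_k$ on a circle with arbitrary center, step length $s>0$ and angular step $\omega\in(0,\pi)$, using

$$u_{1,k}=d_{k+1}-d_k-\kappa(y_k-d_k),\qquad 0<\kappa<1 .$$

Take $\bar z_0=d_0$ and the stationary $\Sigma_0$. The gain $K\in(0,1)$ and the innovation variance $S$ are then scalars, with $q=K^2S$ and $r=(1-K)S$. Since $s>0$, the relative heading $\alpha=\theta_1-\theta_2$ is observable.

Under T1, T2 and the right-invariant EKF, the estimate of $p_2$ stays exact. All three reduce to $L=Jz\,\mathbf e_1^\top$, which is matched.

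### B. Divergence Threshold

Let $Q_\alpha=Q_{11}-2Q_{12}+Q_{22}$, $a=1-K$, $D=K+\kappa-K\kappa$ and

$$I_0=\frac{s^2}{S(1-2a\cos\omega+a^2)}\ \le\ \frac{s^2}{q}.$$

**Theorem 5.** *For these three filters, the limiting variances of $\alpha$ obey the scalar form of (5), with*

$$\mathcal H=I_0+\frac{4(K-\kappa)^2}{(2-\kappa)(2-K)D},\qquad \mathcal M=I_0-\frac{2\kappa(K-\kappa)}{(2-\kappa)D},\qquad \mathcal I=I_0+\frac{2\kappa}{2-\kappa}.$$

*As $t\to\infty$, the reported variance tends to $\sqrt{Q_\alpha/\mathcal H}$. Moreover:*

- *If $\mathcal M>0$, then $V/\Pi\to\mathcal H/\mathcal M$ and $V/V^*\to\sqrt{\mathcal H\mathcal I}/\mathcal M$.*
- *If $\mathcal M=0$, then $V/t\to2Q_\alpha$.*
- *If $\mathcal M<0$, then $t^{-1}\log V\to2|\mathcal M|\sqrt{Q_\alpha/\mathcal H}$.*

*The observer-anchored filter has $V=\Pi\to\sqrt{Q_\alpha/\mathcal I}$ in all three cases.*

*Proof.* See Appendix E.

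Whenever the control gain is below the Kalman gain, sufficiently slow motion therefore causes divergence. For example, $q=r/2$ and $\kappa=1/4$ give $K=1/2$ and

$$\mathcal H=I_0+\tfrac{16}{105},\qquad \mathcal M=I_0-\tfrac4{35},\qquad \mathcal I=I_0+\tfrac27 .$$

The matched filters then diverge whenever $s\le\sqrt q/3$. At $I_0=0.2$ they are stable, but the true variance approaches about $4.1$ times the reported one.

## VI. Discussion

### A. Connections

For known headings, the gain applied to the body-frame residual is $K_kR(\theta_i)$. Differentiating it gives the term $JK_k\nu_k\mathbf e_i^\top$, which is both Ljung's modification [12] and the correction produced by (7). Matching fixes only the sum of the columns of this term. It therefore protects the global rotation and leaves the relative headings unprotected.

### B. Advantages

The observer-anchored correction needs no knowledge of the controller, no tuning and no differentiated Riccati equation. Theorem 5 is also compatible with the good record of matched filters in experiments with brisk motion, since $\mathcal H/\mathcal M\to1$ as $I_0\to\infty$.

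### C. Limitations

All statements take $\varepsilon\to0$ first, with $t$ fixed. They do not describe an unstable filter after its heading error has become large. The instabilities require feedback, and they are exhibited for commanded steps that are small relative to the position noise.

We do not treat anisotropic noise, bearing measurements, unbounded formations or three-dimensional attitude. Theorem 3 uses a beacon. It does not cover transformations outside Definition 1, or methods that alter the Jacobians, such as first-estimates Jacobians. The numbers in Section V are evaluations of the formulas; we report no simulations.

## VII. Conclusions and Future Work

For planar CL under feedback and slow heading drift, observability matching does not ensure consistency. With a beacon, every matched fixed pose transformation can be destabilized. Anchoring the transformation at the current observer removes the defect and attains the Bayes bound. The next question is whether the same conflict occurs in visual-inertial navigation near hover.

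## Appendix

### A. Proof of Theorem 1

Put $\ell=\log(1/\varepsilon)$. We often omit the index $k$ on $i,A,C,K,S$.

**Step 1: Coupling.** Given the heading path, (1) is a linear Gaussian system whose inputs are functions of the outputs. By isotropy, its Kalman filter has the covariances (2) for every path. Let $\tilde z_k$ be its prediction. The innovations $\nu_k=R(\theta_{i,k})y_k-C\tilde z_k$ are then independent $\mathcal N(0,S_k)$ vectors, independent of the heading path, and

$$\tilde z_{k+1}=\tilde z_k+K\nu_k+B(\theta_k)u_k,\qquad y_k=R(\theta_{i,k})^\top(C\tilde z_k+\nu_k). \tag{8}$$

Drive the nominal loop with these same $\nu_k$.

Let $\Omega$ be the event that $|\nu_k|\le\ell$, $|\eta_k|\le\ell$ and $|\theta_k|\le\sqrt\varepsilon\ell$ for all $k\le N$. Gaussian tails give $\mathbb P(\Omega^c)=O(\varepsilon^c)$ for every $c$. Write $\tilde O(\varepsilon^a)$ for a quantity bounded on $\Omega$ by $c\ell^c\varepsilon^a$, with $c$ independent of $k$ and $\varepsilon$. All nominal processes are $\tilde O(1)$.

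System (8) with the controller is the nominal loop with coefficients changed by $O(\max_k|\theta_k|)$. Uniform exponential stability survives small changes of coefficients, so

$$\tilde z_k-\bar z_k,\quad y_k-\bar y_k,\quad u_k-\bar u_k=\tilde O(\sqrt\varepsilon). \tag{9}$$

For the same reason, these differences are $O(\sqrt\varepsilon\ell)$ in conditional $L^2$, given any heading path with $\max_k|\theta_k|\le2\sqrt\varepsilon\ell$.

**Step 2: Factored filter.** Write

$$\hat P=\begin{bmatrix}\hat\Sigma+\varepsilon\hat X\hat\Pi\hat X^\top&\varepsilon\hat X\hat\Pi\\ \varepsilon\hat\Pi\hat X^\top&\varepsilon\hat\Pi\end{bmatrix}.$$

Thus the filter models $z-\hat z$ as $\hat X(\theta-\hat\theta)$ plus an independent term with covariance $\hat\Sigma$. Rotate the residual into the world frame and put

$$\hat\nu=R(\hat\theta_i)y-C\hat z,\quad \hat\Psi=C\hat X-JC\hat z\,\mathbf e_i^\top,\quad \hat S=C\hat\Sigma C^\top+rI,\quad\hat K=\hat\Sigma C^\top\hat S^{-1}.$$

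Gaussian conditioning shows that the EKF update is

$$\hat\Pi^+=(\hat\Pi^{-1}+\varepsilon\hat\Psi^\top\hat S^{-1}\hat\Psi)^{-1},\quad \delta\theta=\varepsilon\hat\Pi^+\hat\Psi^\top\hat S^{-1}\hat\nu,\quad \delta z=\hat K\hat\nu+(\hat X-\hat K\hat\Psi)\delta\theta. \tag{10}$$

After the correction (3),

$$\hat X^+=Y(\hat X-\hat K\hat\Psi)+L_k(\hat x^+)-YL_k(\hat x),\qquad \hat\Sigma^+=Y(I-\hat KC)\hat\Sigma Y^\top .$$

With $Z=\hat X^++\partial_\theta[B(\theta)u_k]_{\theta=\hat\theta^+}$, propagation gives

$$\hat\Pi_{k+1}=\hat\Pi^++\varepsilon Q,\qquad \hat X_{k+1}=Z\hat\Pi^+\hat\Pi_{k+1}^{-1},$$

$$\hat\Sigma_{k+1}=\hat\Sigma^++G+\varepsilon Z(\hat\Pi^+-\hat\Pi^+\hat\Pi_{k+1}^{-1}\hat\Pi^+)Z^\top .$$

In particular, $\hat\Pi_k\preceq\Pi_0+tQ$.

**Step 3: Fast variables.** Let $\varphi_k=\theta_k-\hat\theta_k=\sqrt\varepsilon\,\xi_k$. Let $\tau$ be the first $k$ at which one of the conditions

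$$|\xi_k|\le\ell,\qquad\hat\Pi_k\succeq I/\ell,\qquad|\hat z_k-\bar z_k|+|\hat X_k-X_k|+|\hat\Sigma_k-\Sigma_k|\le\varepsilon^{1/4} \tag{11}$$

fails, or $N$ if that comes first.

For $k<\tau$, (10) gives $\delta\theta=\tilde O(\varepsilon)$, and hence $Y=I+\tilde O(\varepsilon)$. Every permitted update has $\hat\theta^+=\hat\theta+\delta\theta$ and $\hat z^+=\hat z+\delta z+\tilde O(\varepsilon)$. For the exact update this holds because its defining map is a contraction of the unit ball about $\hat z+\delta z$. For the others it follows by Taylor expansion in $\delta\theta$.

The Riccati map in (2) has derivative $\Delta\mapsto A\Delta A^\top$. Therefore $\Delta_k=\hat\Sigma_k-\Sigma_k$ satisfies

$$\Delta_{k+1}=A\Delta_kA^\top+O(|\Delta_k|^2)+\tilde O(\varepsilon).$$

By (A1) and (11), $\Delta_k=\tilde O(\varepsilon)$ for $k\le\tau$. So $\hat K-K=\tilde O(\varepsilon)$, and

$$\hat z_{k+1}=\hat z_k+K\hat\nu_k+B(\hat\theta_k)u_k+\tilde O(\varepsilon).$$

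Put $g_k=\tilde z_k-\hat z_k$. Using (8) and (9),

$$\begin{aligned}\hat\nu_k-\nu_k&=Cg_k-J\bar y_k\varphi_{i,k}+\tilde O(\varepsilon),\\ g_{k+1}&=Ag_k+(KJ\bar y_k\mathbf e_i^\top+F_k)\varphi_k+\tilde O(\varepsilon).\end{aligned}$$

The starred version of (4) can be written as

$$X^*_{k+1}=AX_k^*+KJ\bar y_k\mathbf e_i^\top+F_k. \tag{12}$$

Also $\varphi_{k+1}-\varphi_k=\tilde O(\varepsilon)$. Hence $g_k-X_k^*\varphi_k$ starts at zero and obeys the stable recursion with matrix $A$ and input $\tilde O(\varepsilon)$. It is therefore $\tilde O(\varepsilon)$, which gives the central expansion

$$\hat\nu_k=(I-\varphi_{i,k}J)\nu_k+\Psi_k^*\varphi_k+\tilde O(\varepsilon). \tag{13}$$

Consequently $\hat z_k-\bar z_k$ and $\hat\nu_k-\nu_k$ are $\tilde O(\sqrt\varepsilon)$. Comparing Step 2 with (4) yields

$$\hat X_{k+1}-X_{k+1}=A(\hat X_k-X_k)+\tilde O(\sqrt\varepsilon).$$

So $\hat X_k-X_k$ and $\hat\Psi_k-\Psi_k$ are $\tilde O(\sqrt\varepsilon)$ for $k\le\tau$. On $\Omega$, the third condition in (11) thus still holds at $\tau$ when $\varepsilon$ is small.

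**Step 4: Averages.** Let $H_k=\Psi_k^\top S^{-1}\Psi_k$ and $M_k=\Psi_k^\top S^{-1}\Psi_k^*$. Their moments of every order are bounded in $k$.

Replace the $\nu_j$ with $j<k-n$ by independent copies. By (A1), (A2) and the polynomial bound on $\partial_zL_k$, this changes $H_k$ and $M_k$ by $O(\rho^n)$ in $L^2$, for some $\rho<1$. Their autocovariances therefore decay exponentially. With (A3), Chebyshev's inequality gives

$$\varepsilon\sum_{k<t'/\varepsilon}(H_k-\mathcal H)\to0\quad\text{in probability, for each }t'\le t,$$

and likewise for $M_k-\mathcal M$. By Cauchy–Schwarz, the sums $\varepsilon\sum(|H_k|+|M_k|)$ over windows of $\delta/\varepsilon$ steps are uniformly $\sqrt\delta\,O_P(1)$. Hence the convergence is uniform in $t'$.

It follows that $H_k$ and $M_k$ may be replaced by $\mathcal H$ and $\mathcal M$ in such sums even when multiplied by random weights. It suffices that the weights are uniformly bounded in probability and asymptotically equicontinuous in the time $\varepsilon k$. To see this, freeze the weights on windows, and let $\varepsilon\to0$ and then $\delta\to0$.

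**Step 5: Slow variables.** For $k<\tau$, (10) and (13) give

$$\begin{aligned}\hat\Pi_{k+1}&=\hat\Pi_k+\varepsilon(Q-\hat\Pi_kH_k\hat\Pi_k)+\tilde O(\varepsilon^{3/2}),\\ \xi_{k+1}&=\xi_k-\varepsilon\hat\Pi_kM_k\xi_k+\sqrt\varepsilon(\eta_k-\Lambda_k\nu_k)+\tilde O(\varepsilon^{3/2}).\end{aligned}$$

Here

$$\Lambda_k=\hat\Pi_k^+\hat\Psi_k^\top\hat S_k^{-1}(I-\varphi_{i,k}J)=\hat\Pi_k\Psi_k^\top S^{-1}+\tilde O(\sqrt\varepsilon).$$

Both $\Lambda_k$ and the event $\{k<\tau\}$ are determined by $\theta_0$ and $(\eta_j,\nu_j)_{j<k}$.

The stopped sequence $\hat\Pi_k$ is bounded and asymptotically equicontinuous. Step 4 and Gronwall's inequality give $\max_{k\le\tau}|\hat\Pi_k-\Pi(\varepsilon k)|\to0$ in probability.

We use two standard martingale facts [16].

- By Lenglart's inequality, a locally square-integrable martingale tends uniformly to zero in probability if its predictable quadratic variation tends to zero in probability.
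- A martingale array converges to a continuous Gaussian martingale if its predictable covariations converge in probability to a continuous deterministic limit and the summed fourth moments of its increments tend to zero.

By the first fact, the stopped noise sum differs uniformly by $o_P(1)$ from

$$W_k=\sqrt\varepsilon\sum_{j<k}\big(\eta_j-\Pi(\varepsilon j)\Psi_j^\top S_j^{-1}\nu_j\big).$$

By the second fact and Step 4, $W$ converges to a Gaussian martingale with covariance $\int(Q+\Pi\mathcal H\Pi)$. It is independent of $\xi_0\sim\mathcal N(0,\Pi_0)$.

Gronwall's inequality now gives $\max_{k\le\tau}|\xi_k|=O_P(1)$. Since also $\Pi\succ0$ on $[0,t]$, no condition in (11) fails, with probability tending to one. The recursion shows that $\xi$ is asymptotically equicontinuous, so Step 4 yields, uniformly in $k\le N$,

$$\xi_k=\xi_0-\varepsilon\sum_{j<k}\Pi(\varepsilon j)\mathcal M\xi_j+W_k+o_P(1).$$

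The solution of the corresponding linear integral equation depends continuously on $(\xi_0,W)$. Its limit is centered Gaussian, with covariance given by (5). The statement about positions follows from Step 3. ∎

### B. Proof of Theorem 2

**(a)** Solve $\dot\lambda=\mathcal IV^*\lambda$ backward from $\lambda(t)=a$, and put $h=V^*\lambda$. Then $\dot h=Q\lambda$. Integrating the derivative of $\lambda^\top h$ gives

$$h(0)^\top\Pi_0^{-1}h(0)+\int_0^t\big(\dot h^\top Q^{-1}\dot h+h^\top\mathcal Ih\big)=a^\top V^*(t)a=a^\top h(t). \tag{14}$$

Let $\partial$ denote differentiation in the heading path along $(\sqrt\varepsilon\,h_k)_{k\le N}$, where $h_k=h(\varepsilon k)$, with the measurements held fixed. Let $\chi=\prod_{k\le N}\chi_0(|\theta_k|/(\sqrt\varepsilon\ell))$, where $\chi_0$ is a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Gaussian tails give $\mathbb E\chi\to1$ and $\|\partial\chi\|_2\to0$.

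The variance of the prior score converges to the terms of (14) that do not contain $\mathcal I$.

The conditional log-likelihood is $-\frac12\sum_k\nu_k^\top S^{-1}\nu_k$ plus a constant. Write $\partial\tilde z_k=\sqrt\varepsilon\,x_k$. Then

$$\partial\nu_k=\sqrt\varepsilon\,(h_{i,k}J\nu_k-\psi_k),\qquad\psi_k=Cx_k-JC\tilde z_kh_{i,k}.$$

Since $S^{-1}J$ is skew-symmetric, the likelihood score is $\sqrt\varepsilon\sum_k\psi_k^\top S^{-1}\nu_k$. Given the headings, it is a centered martingale.

Differentiate $\tilde z_{k+1}=A\tilde z_k+KR(\theta_{i,k})y_k+B(\theta_k)u_k$ and compare with (12). The $L^2$ form of (9) gives $\psi_k=\Psi^*_kh_k+O(\sqrt\varepsilon\ell)$ in conditional $L^2$ on the support of $\chi$. Thus the total score $\zeta$ satisfies

$$\limsup_{\varepsilon\to0}\mathbb E[\chi^2\zeta^2]\le a^\top V^*(t)a .$$

Let $\vartheta=a^\top\theta_N/\sqrt\varepsilon$, and let $g$ be a bounded function of the measurements. Integration by parts gives

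$$a^\top h_N\,\mathbb E\chi=-\mathbb E[(\vartheta-g)(\chi\zeta+\partial\chi)].$$

By Cauchy–Schwarz and (14), $\liminf\mathbb E(\vartheta-g)^2\ge a^\top V^*(t)a$.

For an arbitrary $g$, apply this to its truncation $g_c$ to $[-c,c]$, and use

$$|\vartheta-g_c|\le\min(|\vartheta-g|,2c)+(|\vartheta|-c)_+ .$$

As $c\to\infty$, the last term vanishes in $L^2$ uniformly in $\varepsilon$, because $\vartheta$ is centered Gaussian with bounded variance.

**(b)** The difference $\Delta=V-V^*$ satisfies $\Delta(0)=0$ and

$$\dot\Delta=-\Pi\mathcal M\Delta-\Delta\mathcal M^\top\Pi+\langle\Psi\Pi-\Psi^*V^*,\ \Psi\Pi-\Psi^*V^*\rangle .$$

If $\Delta\equiv0$, the last term vanishes at time zero, where it equals $\Pi_0\langle\Psi-\Psi^*,\Psi-\Psi^*\rangle\Pi_0$. Conversely, the stated condition gives $\mathcal H=\mathcal M=\mathcal I$, and then $V=\Pi=V^*$.

**(c)** The difference $\Delta=V-\Pi$ starts at zero and satisfies the same linear equation with forcing $\Pi(2\mathcal H-\mathcal M-\mathcal M^\top)\Pi$. ∎

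### C. Proof of Theorem 3

In a star scenario, $C$ and $K$ are constant and invertible.

**Lemma 1.** *Consider a star scenario and a fixed pose transformation. For $a\in\mathbb R^m$, one has $a^\top\langle\Psi-\Psi^*,\Psi-\Psi^*\rangle a=0$ if and only if $f(p)=(L(p,0)-Jp\,\mathbf e_i^\top)a$ is constant.*

*Proof.* The vector $x_k=(X_k-X_k^*)a$ satisfies

$$x_{k+1}=Ax_k+f(\bar z_k+K\nu_k)-f(\bar z_k),\qquad(\Psi_k-\Psi^*_k)a=Cx_k .$$

If $f$ is constant, then $x\equiv0$.

Conversely, suppose the bracket vanishes. Then the time average of $\mathbb E|x_k|^2$ is zero, and so is that of $\mathbb E|f(\bar z_k+K\nu_k)-f(\bar z_k)|^2$. For nonconstant $f$, the function $p\mapsto\mathbb E|f(p+K\nu_k)-f(p)|^2$ is continuous and everywhere positive. The vectors $\bar z_k$ are tight, and $\bar z_k$ is independent of $\nu_k$. This is a contradiction. ∎

**Part (b).** By (4), in any scenario,

$$X^*_{k+1}\mathbf 1-J\bar z_{k+1}=A_k(X^*_k\mathbf 1-J\bar z_k).$$

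Hence $\Psi_k^*\mathbf 1=C_k(X_k^*\mathbf 1-J\bar z_k)$ decays exponentially, and $\mathcal M\mathbf 1=0$. If (6) fails, Lemma 1 with $a=\mathbf 1$ gives $\mathbf 1^\top\mathcal H\mathbf 1>0$. Theorem 2(c) then shows that the filter is inconsistent.

**Part (a).** We proceed in five steps.

**Step 1: Relative headings.** Under (6), $\Psi_k\mathbf 1=\Psi_k^*\mathbf 1\to0$. Therefore $\mathcal H=\Xi^\top\mathcal H_r\Xi$, where $\mathcal H_r$ is $\mathcal H$ with row and column $i$ deleted. The same holds for $\mathcal M$ and $\mathcal I$. Consequently $\Pi_r=\Xi\Pi\Xi^\top$ and $V_r=\Xi V\Xi^\top$ satisfy (5) with $\mathcal H_r$, $\mathcal M_r$ and $\Xi Q\Xi^\top\succ0$.

We construct a scenario with $\det\mathcal M_r<0$ and $\mathcal I_r\succ0$.

**Step 2: Choice of observer.** Let $D_l$ be the derivative at $p^0$ of the $l$-th column of $L(\cdot,0)$. It is a real $2m\times2m$ matrix. By (6), $\sum_lD_l=J$. Hence some $j$ has $\mathbf 1^\top D_j\ne0$, in the Kronecker convention. Choose any observer $i\ne j$.

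We first work with $q_l=1$ and $r=\beta$. Define the Gramian

$$\mathcal O=\sum_{n\ge0}(A^\top)^nC^\top S^{-1}CA^n\succ0 .$$

Equations (2) decouple along the eigenvectors of $C^\top C$. For an eigenvalue $\lambda$ they read $\Sigma^2=\Sigma+\beta/\lambda$, and $\mathcal O=1/(2\Sigma-1)$. Thus

$$\mathcal O=\big(I+4\beta(C^\top C)^{-1}\big)^{-1/2}.$$

For the star, $(C^\top C)^{-1}=\mathbf 1\mathbf 1^\top+I-\mathbf e_i\mathbf e_i^\top$. So

$$\mathbf e_j^\top\mathcal OD_j=\mathbf e_j^\top D_j-2\beta(\mathbf 1+\mathbf e_j)^\top D_j+O(\beta^2).$$

This is nonzero for small $\beta>0$, whether or not $\mathbf e_j^\top D_j$ vanishes. Fix such a $\beta$, and define the $2\times2m$ matrices

$$Z=\mathbf e_j^\top\mathcal OD_jK\ne0,\qquad\Gamma=JZ/(2\mathcal O_{jj}).$$

**Step 3: Controller.** Multiply both position noise variances by $\sigma^2$, which leaves $K$ unchanged. Set $d_{i,k}=p_i^0$. For $l\ne i$ set

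$$d_{l,k}=p_l^0+\sigma s_lR(\omega_lk)(1,0)^\top,$$

with $s_l>0$ and distinct $\omega_l\in(0,\pi)\cap\pi\mathbb Q$. Starting from $c_0=\bar z_0=d_0$, use

$$\begin{aligned}u_k&=d_{k+1}-d_k-\kappa(c_k-d_k)+\mathbf e_j\otimes\Gamma(y_k-Cc_k),\\ c_{k+1}&=c_k+K(y_k-Cc_k)+u_k .\end{aligned}$$

In the variables $(z-c,c)$ the loop is triangular, with diagonal blocks $A$ and $(1-\kappa)I$. So (A2) holds for $0<\kappa<1$, and periodicity gives (A3).

The noise-free trajectory is $d_k$. Given an unobservable perturbation of it, subtract a global rotation so that $\delta\theta_i=0$. Invertibility of $C$ gives $\delta p_k=0$ for all $k$. Then $\delta\theta_l=0$ for each $l\ne i$, because robot $l$ moves. This proves property 1.

**Step 4: Sign of the determinant.** In the nominal loop, $c_k=\bar z_k$. The processes $(\bar z_k-p^0)/\sigma$, $u'_k=\bar u_k/\sigma$ and $\nu'_k=\nu_k/\sigma$ do not depend on $\sigma$.

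For $l\ne i$, column $l$ of $\Psi^*/\sigma$ is the output $Cx_k$ of $x_{k+1}=Ax_k+b_k$ with input $b_k=\mathbf e_l\otimes Ju'_{l,k}$. Column $l$ of $(\Psi-\Psi^*)/\sigma$ is the output of the same system with input

$$\sigma^{-1}\big[L(\bar z_k+K\nu_k,0)-L(\bar z_k,0)\big]\mathbf e_l .$$

For fixed $\kappa$, this input converges to $D_lK\nu'_k$ in $L^2$ as $\sigma\to0$, uniformly in $k$. Indeed, $\partial_pL$ is continuous with polynomial growth, and the rescaled processes have bounded Gaussian moments.

The process $(c_k-d_k)/\sigma$ is a centered autoregression with coefficient $1-\kappa$. Its contribution to $u'_k$ therefore has mean square $O(\kappa)$.

Let $\sigma\to0$ and then $\kappa\to0$. Only deterministic and centered white inputs remain, and these two kinds are orthogonal in the bracket. The deterministic inputs have distinct frequencies, so they contribute a diagonal matrix with entries $I_l>0$ proportional to $s_l^2$. White inputs $b,b'$ contribute $\mathbb E[b^\top\mathcal Ob']$.

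Among the columns $l\ne i$ of $\Psi^*$, only column $j$ has a white input, namely $-\mathbf e_j\otimes Z\nu'/(2\mathcal O_{jj})$. The limit of $\mathcal M_r$ is thus diagonal outside column $j$, with entries $I_l$, and its $(j,j)$ entry is

$$I_j-\frac{\mathbb E|Z\nu'|^2}{2\mathcal O_{jj}}+\frac{\mathbb E|Z\nu'|^2}{4\mathcal O_{jj}}=I_j-\frac{\mathbb E|Z\nu'|^2}{4\mathcal O_{jj}} .$$

Choose $s_j$ so small that this is negative. The limiting determinant is then negative. Hence, for some fixed small $\kappa$, we have $\det\mathcal M_r<0$ for all small $\sigma$. Also $\mathcal I_r\succeq\mathrm{diag}(I_l)\succ0$.

**Step 5: Growth.** If $\mathcal H_rx=0$, Cauchy–Schwarz gives $x^\top\mathcal M_r=0$, so $x=0$. Thus $\mathcal H_r\succ0$. The Riccati equations for $\Pi_r$ and $\Xi V^*\Xi^\top$ have positive definite coefficients, so their solutions converge to positive definite limits. This proves property 2.

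Let $\mathcal B(t)=-\Pi_r(t)\mathcal M_r$. Since $\det(\Pi_r(\infty)\mathcal M_r)<0$, the matrix $\mathcal B(\infty)$ has a positive eigenvalue. Choose a smaller $\gamma>0$ such that $\mathcal B(\infty)-\gamma I$ has no eigenvalue on the imaginary axis. Lyapunov equations on its stable and unstable subspaces give a symmetric matrix $\Theta$, with a positive eigenvalue, such that

$$(\mathcal B-\gamma I)^\top\Theta+\Theta(\mathcal B-\gamma I)\succ0$$

at $t=\infty$, and hence for all $t$ beyond some $t_0$.

A solution of $\dot x=\mathcal B(t)x$ with $x^\top\Theta x>0$ at $t_0$ therefore grows at least like $e^{\gamma t}$. So does the norm of the fundamental matrix $\Phi(t)$. By (5), $V_r(t)\succeq\Phi(t)V_r(0)\Phi(t)^\top$. This proves property 3 with $\mu=2\gamma$. ∎

### D. Proof of Corollary 1

Square roots of $\hat P$ differ by orthogonal factors. The sigma-point displacements can therefore be written as

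$$\Delta\theta=\sqrt\varepsilon\,\hat\Pi^{1/2}s',\qquad\Delta z=\hat X\Delta\theta+\hat\Sigma^{1/2}s'',$$

where $(s',s'')$ is a bounded symmetric rule with unit covariance.

Both maps in (1) are affine in $z$. Before $\tau$, each equals its linearization, plus a term of size $\tilde O(\sqrt\varepsilon)$ that is bilinear in $(s',s'')$, plus $\tilde O(\varepsilon)$. The bilinear term has weighted mean zero. By symmetry, it is uncorrelated with $(s',s'')$.

Each sigma-point step is thus a Kalman step for an affine model close to the EKF's. Its value, $z$-Jacobian and noise covariance differ by $\tilde O(\varepsilon)$, and its $\theta$-Jacobian differs by $\tilde O(\sqrt\varepsilon)$. The heading propagation is exact, and the measurement model does not depend on the current measurement. These changes are absorbed by the remainders in Steps 3 and 5 of Appendix A. Hence Theorem 1 holds unchanged, and the other theorems follow from it as before. ∎

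### E. Proof of Theorem 5

Since $L\mathbf 1=Jz$, the reduction in Step 1 of Appendix C applies. Only the first columns of $\Psi$ and $\Psi^*$ are needed.

Put $b=1-\kappa$. Starting from zero, define

$$n^a_{k+1}=an^a_k+\nu_k,\qquad n^b_{k+1}=bn^b_k+\nu_k,\qquad\psi_{k+1}=a\psi_k+d_{k+1}-d_k .$$

The nominal loop gives $\bar z_k-d_k=(K-\kappa)n_k^b$, and so

$$\bar u_{1,k}=d_{k+1}-d_k-\kappa\big((K-\kappa)n_k^b+\nu_k\big).$$

Substituting in (4) and using $a+K-\kappa=b$, we get

$$\Psi_k^*\mathbf e_1=J(\psi_k-\kappa n_k^b),\qquad\Psi_k\mathbf e_1=J(\psi_k-\kappa n_k^b+Kn_k^a).$$

We have $|\psi_k|^2/S\to I_0$. Also $\mathbb E[n_k^x\cdot n_k^{x'}]/S\to2/(1-xx')$ for $x,x'\in\{a,b\}$. Since $1-ab=D$,

$$\mathcal I=I_0+\frac{2\kappa}{2-\kappa},\qquad\mathcal M=\mathcal I-\frac{2K\kappa}{D},\qquad\mathcal H=\mathcal I-\frac{4K\kappa}{D}+\frac{2K}{2-K}.$$

These simplify to the stated formulas. Finally, $\Pi\to\sqrt{Q_\alpha/\mathcal H}$, $V^*\to\sqrt{Q_\alpha/\mathcal I}$ and $\dot V=Q_\alpha+\mathcal H\Pi^2-2\mathcal M\Pi V$, which gives the three cases. The last assertion follows from Theorem 4. ∎
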